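# The Critical Bit Rate of Inline Fixed-Rate ZFP in Strictly Monotone Schemes for Scalar Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-rate mode of ZFP can hold the state of a simulation at $r$ bits per value, recompressing it after every time step. We determine, to leading order, how fast $r$ must grow as the mesh width $h$ tends to zero. We treat periodic scalar conservation laws in $d$ dimensions with Riemann integrable data and explicit, strictly monotone schemes with smooth fluxes. The codec is unmodified, and the working arithmetic is assumed accurate to $h^2$. Let $\ell=\log_2(1/h)$. If $r-2\cdot4^{-d}\ell-(d+6)\log_2\ell\to\infty$, the compressed computation converges to the entropy solution, also after shocks form. If $r\le 2\cdot4^{-d}\ell+O(1)$ and the Courant number is below a fixed constant, there are smooth nonconstant data for which the compressed state never changes. In three dimensions the critical rate is thus $\ell/32$, whereas summing the known single-use error bounds requires $\ell$. The proof rests on a stability theorem for perturbations that are small relative to the local oscillation but need be neither conservative nor monotone.

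## 1. Introduction

The size and speed of a large simulation are increasingly set by the number of bits it must store and move. One response is to keep the solution in a lossy compressed format, decompressing and recompressing it at each step. The fixed-rate mode of ZFP [4, 5] is designed for this *inline* use, since every block of $4^d$ values occupies the same number of bits. Experiments with compressed simulation states, including flows with shocks, are reported in [4, 7, 8].

Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom [1] bounded the error of a single use of ZFP. They left two problems open: a fixed-rate bound that reflects the smoothness of the data, and the propagation of errors under inline use. In [2] they bounded the inline error by summing the errors of the individual steps. The fixed-rate bound of [1] is of order $2^{-r}$, and an explicit hyperbolic scheme takes on the order of $1/h$ steps. This argument therefore needs more than $\ell=\log_2(1/h)$ bits per value. Ordinary floating-point storage needs about as many, because its rounding errors accumulate or make the solution stagnate [9, 10]. The argument thus shows no asymptotic benefit from compression.

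The two problems are coupled. At a fixed rate, ZFP is more accurate on smoother blocks (see [4, 6]), but its errors roughen the solution and so enlarge later errors. ZFP is also biased [3], and it respects neither conservation nor the maximum principle. The worked example in [1, Appendix A] violates both. These are the properties on which the convergence theory of shock-capturing schemes depends [13, 14, 15], and nonconservative schemes can converge to wrong solutions [12]. Adaptive multiresolution schemes [11] avoid the difficulty by thresholding conservatively at a prescribed absolute tolerance. Fixed-rate ZFP does neither.

We solve the coupled problem for strictly monotone schemes for periodic scalar conservation laws. Put $\alpha=2\cdot4^{-d}$. Under the assumptions of Sections 2 and 3, we prove the following.

- For piecewise Lipschitz data, compression changes the numerical solution by $O\big((2^{-r}h^{-\alpha}+h)\ell^{d+6}\big)$ in $L^1$, provided this quantity is small. For all Riemann integrable data, the computation converges if $r-\alpha\ell-(d+6)\log_2\ell\to\infty$ (Theorem 5.2).
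- For a small fixed Courant number and a flux that is nonconstant on $[5/8,7/8]$, convergence fails for some smooth data if $r\le\alpha\ell+O(1)$ (Theorem 6.1).

To leading order, the critical rate is therefore $\ell/2$, $\ell/8$, and $\ell/32$ in one, two, and three dimensions. The flux need not be convex, and no statistical model of the errors is used.

Section 2 describes the codec, and Section 3 collects definitions and preliminary lemmas. Section 4 analyzes one time step. Section 5 derives the global bounds, together with a weaker, conditional result for systems. Section 6 proves the lower bound.

## 2. Fixed-Rate ZFP Compression

We summarize the algorithm of [1, 5]. Let $m=4^d$.

*Step 1.* The array is divided into blocks $\mathbf x\in\mathbb R^m$, which are coded independently.

*Step 2.* A header of $b$ bits records the least available exponent $e$ with $\|\mathbf x\|_\infty<2^e$. A zero block is stored exactly.

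*Step 3.* The coefficients $\mathbf c=2^{-e}L_d\mathbf x$ are computed, where $L_d$ is the $d$-fold Kronecker power of
$$L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix}.$$
They are placed in a fixed order, with the block mean $c_1$ first. Every other row of $L_d$ sums to zero. Moreover, $\|L_d\|_\infty=1$ and $\|L_d^{-1}\|_\infty=(15/4)^d$.

*Step 4.* Each coefficient is written in negabinary as $c_i=\sum_{j=-q}^{1}c_{ij}(-2)^j$, with $c_{ij}\in\{0,1\}$ and $q$ even. The digits $c_{1j},\dots,c_{mj}$ form *plane* $j$.

*Step 5.* The planes $j=1,0,-1,\dots$ are coded in turn, using a counter $\nu$ that starts at zero and carries over between planes. The first $\nu$ digits of the plane are written verbatim. Then, while $\nu<m$, a *test bit* reports whether any later digit is one. A negative test ends the plane. After a positive test, digits are written up to and including the next one, and $\nu$ becomes its position. A one found in position $m$ is implied and not written.

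*Step 6.* The stream, including the header, is cut off after $mr$ bits. We assume that $mr$ is an integer with $mr\ge b+12$.

For example, a constant block with value $3/4=1-\frac12+\frac14$ produces $0\,|\,110\,|\,10\,|\,10\,|\,00\,|\cdots$. After the first two planes, each plane costs two bits for the whole block. This is the origin of the exponent $\alpha=2/m$.

The decoder recovers every complete plane, obtains coefficients $\hat{\mathbf c}$, and returns $Q\mathbf x=2^eL_d^{-1}\hat{\mathbf c}$. We also write $Q$ for the blockwise action on an array. Summing geometric series gives two facts.

**(N1)** A number whose leading one lies in plane $j$ has sign $(-1)^j$ and modulus in $2^j[1/3,4/3]$.

**(N2)** The contribution of the planes $j<-p$ lies in $2^{-p}[-1/3,2/3]$ or in $2^{-p}[-2/3,1/3]$, according to the parity of $p$.

**Working precision.** Let $\epsilon\ge2^{-q}$ bound the maximum-norm round-off in computing $\mathbf c$, in computing $2^{-e}Q\mathbf x$ from $\hat{\mathbf c}$, and in evaluating the initial data or one time step. As in [1], we take the guard bit to exclude overflow. We assume throughout that
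$$\epsilon\le h^2 .$$
This concerns temporary arithmetic only. The stored state has $r$ bits per value.

## 3. Preliminary Notation, Definitions, and Lemmas

### 3.1. Grid functions and initial data

We approximate the entropy solution of
$$\partial_tu+\operatorname{div}f(u)=0\quad\text{on }\mathbb T^d\times[0,T],\qquad u(\cdot,0)=u_0, \tag{3.1}$$
with data normalized so that $|u_0|\le1$. Let $1/h$ be a multiple of four, and let $\Delta t=\lambda h$ with $\lambda$ fixed.

A grid function is a function on $\mathbb Z^d$ with period $1/h$ in each direction. We identify it with a piecewise constant function on $\mathbb T^d$. Its *mass* is its integral, and $\|\cdot\|_p$ is the $L^p(\mathbb T^d)$ norm. Writing $|y|$ for the maximum norm, define
$$M_s^+v(x)=\max_{|y|\le s}v(x+y),\qquad M_s^-v(x)=\min_{|y|\le s}v(x+y),\qquad \operatorname{osc}_sv=M_s^+v-M_s^-v .$$
Note that $M_s^+M_{s'}^+=M_{s+s'}^+$ and $M_s^-M_{s+s'}^+v\ge M_{s'}^+v$.

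Let $g$ be the grid function of cell averages of $u_0$. Let $\tau(t)$ be the integral over $\xi\in\mathbb T^d$ of the oscillation of $u_0$ on $\{\xi':|\xi'-\xi|<t\}$. This is an averaged modulus of smoothness [16]. For integers $s\ge1$,
$$\|\operatorname{osc}_sg\|_1\le\tau(2sh). \tag{3.2}$$
If $u_0$ is Riemann integrable, then $\tau(t)\to0$ as $t\to0$ by dominated convergence.

We call $u_0$ *regular* if $\tau(t)\le\Lambda t$ for some $\Lambda$. This holds for piecewise Lipschitz functions with jumps across finitely many compact Lipschitz hypersurfaces. Regular data have bounded variation.

### 3.2. Strictly monotone schemes

We consider schemes in conservation form,
$$(Sv)(x)=v(x)-\lambda\sum_{i=1}^d\big(F_i[v](x)-F_i[v](x-\mathbf e_i)\big)=H\big((v(x+y))_{y\in\Sigma}\big). \tag{3.3}$$
Each $F_i[v](x)$ is a fixed $C^2$ function of finitely many values $v(x+y)\in[-2,2]$, and it equals $f_i(c)$ when all of them equal $c$. The stencil satisfies $0\in\Sigma\subset\{|y|\le R\}$. Thus $S$ preserves mass, fixes constants, and commutes with translations.

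**Definition 3.1.** The scheme is *strictly monotone* if

1. there is $\gamma>0$ with $\partial_yH\ge\gamma$ on $[-2,2]^\Sigma$ for every $y\in\Sigma$, and
2. for each $i$, the stencil contains two points that differ by $\mathbf e_i$.

For any $f\in C^2$, an example is the Lax–Friedrichs (Rusanov) flux
$$F_i[v](x)=\tfrac12\big(f_i(v(x))+f_i(v(x+\mathbf e_i))\big)-\tfrac\sigma2\big(v(x+\mathbf e_i)-v(x)\big), \tag{3.4}$$
with a constant $\sigma>\max_i\max_{[-2,2]}|f_i'|$ and $d\lambda\sigma<1$. Powers of a strictly monotone scheme are strictly monotone, so compressing once every fixed number of steps is also covered.

Except in Section 5.3, $S$ is strictly monotone. The *compressed scheme* is
$$u^0=Q(g+\zeta^0),\qquad u^n=Q(Su^{n-1}+\zeta^n),\qquad\|\zeta^n\|_\infty\le\epsilon, \tag{3.5}$$
where $\zeta^n$ is round-off. Constants $C$ depend only on $d$, $b$, $T$, the scheme, and the radius $\rho$ below.

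We use the classical results that
$$\max_{n\Delta t\le T}\|S^ng-u(\cdot,n\Delta t)\|_1\to0\quad\text{as }h\to0, \tag{3.6}$$
and that this error is $O(h^{1/2})$ for data of bounded variation [13, 15]. They carry over from $\mathbb R^d$ to the torus by finite speed of propagation.

**Lemma 3.2.** *For grid functions $v,v'$ with values in $[-2,2]$:*

*(i) $M_R^-v\le Sv\le M_R^+v$;*

*(ii) $M_s^+Sv\le SM_s^+v$;*

*(iii) $\|S^jv-S^jv'\|_\infty\le(2jR+1)^d\|v-v'\|_\infty$.*

*Proof.* For (i), compare $v$ with constants on the stencil. For (ii), note that $(Sv)(\cdot+y)=S(v(\cdot+y))\le SM_s^+v$ when $|y|\le s$.

For (iii), we have $|Sv-Sv'|\le S\max(v,v')-S\min(v,v')$. Taking masses shows that $S$ is an $L^1$ contraction, as in [14]. Given $x$, replace $v'$ by $v$ at all cells of the torus farther than $jR$ from $x$. This leaves $S^jv'(x)$ unchanged, and the two functions now differ in at most $(2jR+1)^d$ cells. The contraction property gives the claim. ∎

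### 3.3. A Harnack inequality with remainder

**Lemma 3.3.** *Let $A\varphi(x)=\sum_{y\in\Sigma}\pi_y\varphi(x+y)$, where $\pi_y\ge\gamma$ and $\sum_y\pi_y=1$. For each $\rho\ge1$ there is $K=K(d,\gamma,\rho)$ such that*
$$A^j\varphi(x+y)\le K A^j\varphi(x)+K\exp(-\gamma j/8)$$
*whenever $0\le\varphi\le1$, $|y|\le\rho$, and $j\ge1$.*

*Proof.* By chaining at most $d\rho$ inequalities, it suffices to treat $y=\pm\mathbf e_i$. Choose $p,p'\in\Sigma$ with $p'-p=y$. We have $A^j\varphi(x)=\mathbb E\,\varphi(x+X)$, where $X$ is a sum of $j$ independent steps with law $\pi$.

Condition on which steps lie in $\{p,p'\}$, say $n$ of them, and on the values of all other steps. Then $X=X_0+Jy$, where $X_0$ is fixed and $J$ is binomial with parameters $n$ and $\beta=\pi_{p'}/(\pi_p+\pi_{p'})\ge\gamma$. If $n-i\ge\gamma j/2$, then
$$\frac{\mathbb P(J=i)}{\mathbb P(J=i+1)}=\frac{(i+1)(1-\beta)}{(n-i)\beta}\le\frac2{\gamma^2}.$$
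Hence the event $n-J\ge\gamma j/2$ contributes at most $2\gamma^{-2}A^j\varphi(x)$ to $\mathbb E\,\varphi(x+y+X)$. On the complementary event, fewer than $\gamma j/2$ steps equal $p$. By Chernoff's inequality, this has probability at most $\exp(-\gamma j/8)$. ∎

## 4. Error Analysis of a Single Time Step

### 4.1. The fixed-rate error of a block

Write $\operatorname{osc}\mathbf x=\max_ix_i-\min_ix_i$.

**Lemma 4.1.** *Every block with exponent $e$ satisfies*
$$\|Q\mathbf x-\mathbf x\|_\infty\le C\Big(2^{-r}\,2^{\alpha e}(\operatorname{osc}\mathbf x)^{1-\alpha}+2^e\big(2^{-r/\alpha}+\epsilon\big)\Big).$$

*Proof.* Let $\mu=\max_{i\ge2}|c_i|$. The corresponding rows of $L_d$ annihilate constants, so $\mu\le2^{-e}\operatorname{osc}\mathbf x+\epsilon$.

If every plane is coded completely, then $\hat{\mathbf c}=\mathbf c$. Otherwise, let $-p$ be the first incomplete plane. Whatever digits the decoder assigns to that plane, $\|\hat{\mathbf c}-\mathbf c\|_\infty\le2^{1-p}$.

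Each positive test increases $\nu$, so a block contains at most $m$ positive tests. Apart from these, a plane that ends with counter $\nu$ costs at most $\min(\nu+1,m)$ bits. By (N1), $\nu\le1$ in every plane $j$ with $2^j>3\mu$. Among the $p+2$ planes $1,\dots,-p$, at most $(p+\log_2\mu)_++3$ have $2^j\le3\mu$. Since these $p+2$ planes exceed the budget,
$$mr\le2p+(m-2)(p+\log_2\mu)_++C .$$
Distinguishing the two signs of $p+\log_2\mu$ gives
$$2^{-p}\le C\big(2^{-r/\alpha}+2^{-r}\mu^{1-\alpha}\big).$$

Finally, $\|Q\mathbf x-\mathbf x\|_\infty\le C2^e(\|\hat{\mathbf c}-\mathbf c\|_\infty+\epsilon)$. Insert the bound on $\mu$ and use $2^{-r}\epsilon^{1-\alpha}\le2^{-r/\alpha}+\epsilon$. ∎

The convergence proof uses only the following consequence.

**Definition 4.2.** Fix an integer $\rho\ge1$. An *$\eta$-trajectory* from $g$ is a sequence of grid functions $u^n$ such that $\|u^0-g\|_\infty\le5\eta$ and, as long as $\|u^{n-1}\|_\infty\le2$,
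$$|u^n-Su^{n-1}|\le\eta\,(\operatorname{osc}_\rho u^{n-1}+h)\quad\text{pointwise}. \tag{4.1}$$

**Proposition 4.3.** *If $\kappa:=2^{-r}h^{-\alpha}\le1$, then (3.5) is an $\eta$-trajectory with $\rho=R+3$ and $\eta=C(\kappa+h)$.*

*Proof.* By Lemma 3.2(i), the oscillation of $Su^{n-1}+\zeta^n$ on the block containing $x$ is at most $\operatorname{osc}_{R+3}u^{n-1}(x)+2\epsilon$. The exponent of this block is at most $2$. Apply Lemma 4.1 together with
$$s^{1-\alpha}\le h^{-\alpha}(s+h)\quad(s\ge0),\qquad 2^{-r/\alpha}=\kappa^{1/\alpha}h\le\kappa h,\qquad\epsilon\le h^2 .$$
The same argument applies to $g+\zeta^0$. ∎

Inequality (4.1) allows the total variation to grow by a factor $1+C\eta$ per step. A direct estimate therefore loses a factor $\exp(C\eta/h)$, while near the critical rate $\eta$ is only logarithmically small. Our argument does not estimate the total variation of $u^n$.

### 4.2. A look-ahead inequality

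Compression can create an overshoot, but only next to lower values, and numerical viscosity then mixes the two. To exploit this, we examine the state after $k$ further exact steps. These steps occur only in the analysis.

Choose $k=\lceil C_0\ell\rceil$, with $C_0\ge1$ so large that $K\exp(-\gamma k/8)\le h$ in Lemma 3.3. Set
$$z^n=S^ku^n,\qquad W=k^2+k+1,\qquad D=5\eta(k+1)(2kR+1)^d .$$
The right-hand side of (4.1) is at most $5\eta$. For any sequence $v^j$ in $[-2,2]$ with $\|v^j-Sv^{j-1}\|_\infty\le5\eta$, telescoping and Lemma 3.2(iii) give
$$\|v^i-S^{i-s}v^s\|_\infty\le D\qquad(0\le i-s\le k+1). \tag{4.2}$$

The next lemma is the central estimate. Its right-hand side is order preserving in the earlier $z^j$, although the perturbations in (4.1) are arbitrary.

**Lemma 4.4.** *There is a constant $C_*$ with the following property. Suppose $\theta:=C_*\eta k^{d+4}\le1$ and $n\ge W$, and let $u^0,\dots,u^n$ be an $\eta$-trajectory with values in $[-3/2,3/2]$. Then*
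$$z^n\le(1-\theta)\,Sz^{n-1}+\theta\max_{n-W\le j<n}M^+_{RW}z^j+\theta h . \tag{4.3}$$

*Proof.* Taking $C_*$ large makes $\eta k^{d+4}$ as small as we need. Fix a point $x_*$, and let $c\in[-3/2,3/2]$ be the value at $x_*$ of the maximum in (4.3).

*Setup.* Let $N=n+k$. Define $v^i=u^i$ for $i\le n$ and $v^i=S^{i-n}u^n$ for $n<i\le N$. Put $\delta^i=v^i-Sv^{i-1}$, which vanishes for $i>n$. Consider the backward cone
$$\Gamma=\{(i,x):\ N-k(k+1)\le i\le N,\ \ |x-x_*|\le R(N-i)\}.$$
For the times $i$ that occur in $\Gamma$, define
$$\hat v^i=S^{k+1}v^{i-k-1}=Sz^{i-k-1}.$$
Here $i-k-1$ ranges over $[n-W,n-1]$. By Lemma 3.2(i) and the choice of $c$,
$$\hat v^i(x)\le c\quad\text{on }\Gamma. \tag{4.4}$$
Also, $v^N=z^n$ and $\hat v^N=Sz^{n-1}$.

Let $A$ be the linearization of $S$ at the constant $c$. Its weights $\pi_y=\partial_yH(c,\dots,c)$ are at least $\gamma$, and they sum to one because $S$ fixes constants.

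Let $a=a_0k^{-2}$ with $a_0\le1/4$. On $[c-2a,c+2a]^\Sigma$ we have
$$\sum_y|\partial_yH-\pi_y|\le C_1\gamma a \tag{4.5}$$
for a constant $C_1$. Since $W\le3k^2$, we may fix $a_0$ so small that $(1+C_1a)^W\le2$ and $(1-C_1a)^W\ge1/2$. Because $\eta k^{d+4}$ is small, $D\le a$.

Define the truncated gaps
$$w^i=\min(c-v^i,a),\qquad\psi^i=\min(|c-v^i|,a).$$
By (4.2) and (4.4), $v^i\le c+a$ on $\Gamma$. Hence $\psi^i=|w^i|$ on $\Gamma$.

We measure a function at time $i$ by $[\varphi]_i=(A^{N-i}\varphi)(x_*)$. Note that $[A\varphi]_{i+1}=[\varphi]_i$, and that $[\varphi]_i$ involves only points with $|x-x_*|\le R(N-i)$. Set
$$Y_i=[\psi^i]_i,\qquad E_i=[\,|\delta^i|\,]_i,\qquad X_i=[\,|v^i-\hat v^i|\,]_i .$$

*The errors are controlled by the gaps.* Since $|c-v^{i-1}|\le3$, we have $|c-v^{i-1}|\le3\psi^{i-1}/a$. Thus (4.1) gives
$$|\delta^i(x)|\le\frac{6\eta}a\sum_{|y|\le\rho}\psi^{i-1}(x+y)+\eta h .$$
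For $i\le n$ we have $N-i\ge k$. Apply Lemma 3.3 to $\psi^{i-1}/a$, and use $\psi^{i-1}\le\gamma^{-1}A\psi^{i-1}$, which holds because $0\in\Sigma$. This yields
$$E_i\le C\eta\,(k^2Y_{i-1}+h). \tag{4.6}$$
For $i>n$ the inequality is trivial.

*Their propagation is controlled by the gaps.* Fix a time $i$ of $\Gamma$ and let $s=i-k-1$. For $s\le j\le i$, put $\tilde v^j=S^{j-s}v^s$ and $\phi^j=|v^j-\tilde v^j|$. Then $\phi^s=0$ and $\phi^j\le D\le a$. At a point $x$ there are two cases.

- If $\psi^j<a$ on $x+\Sigma$, then $v^j$ and $\tilde v^j$ lie in $[c-2a,c+2a]$ there. By (4.5), $|Sv^j-S\tilde v^j|(x)\le(1+C_1a)A\phi^j(x)$.
- Otherwise $A\psi^j(x)\ge\gamma a$, and so $|Sv^j-S\tilde v^j|(x)\le CD\le C(D/a)A\psi^j(x)$.

In both cases,
$$\phi^{j+1}\le(1+C_1a)A\phi^j+C(D/a)A\psi^j+|\delta^{j+1}| .$$
Apply $[\cdot]_{j+1}$ and iterate over the $k+1$ steps. Using (4.6) and $D/a\le C\eta k^{d+3}$, we obtain
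$$X_i\le C\eta k^{d+4}\Big(\max_{i-k-1\le j<i}Y_j+h\Big). \tag{4.7}$$

*The gaps are controlled by the final gap.* Let $i$ be a time of $\Gamma$ and let $(i+1,x)\in\Gamma$. The function $\bar v=c-w^i=\max(v^i,c-a)$ takes values in $[c-a,c+a]$ on $x+\Sigma$. Applying the mean value theorem between these values and the constant $\bar v(x)$ gives
$$S\bar v(x)=\bar v(x)+\sum_{y\ne0}p_y\big(\bar v(x+y)-\bar v(x)\big),$$
where the $p_y$ are derivatives of $H$ at a point of $[c-a,c+a]^\Sigma$. Set $p_0=1-\sum_{y\neq0}p_y$. By (4.5), $|p_y-\pi_y|\le C_1a\,\pi_y$ for all $y\in\Sigma$.

Since $v^i\le\bar v$, monotonicity gives $c-Sv^i(x)\ge\sum_yp_yw^i(x+y)$. The right-hand side is an average of numbers that are at most $a$. The inequality therefore survives truncation at $a$, and
$$w^{i+1}(x)\ge\sum_yp_y\,w^i(x+y)-|\delta^{i+1}(x)| .$$

Iterate this inequality inside $\Gamma$, from time $i$ to $(N,x_*)$. The weights $p_y$ depend on time and position. However, the weight of each path lies between one half and twice its weight under $A$. Hence
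$$w^N(x_*)\ge\tfrac12[w^i_+]_i-2[w^i_-]_i-2\sum_{j>i}E_j .$$
By (4.4), $w^i_-=(v^i-c)_+\le|v^i-\hat v^i|$ on $\Gamma$. With $G=(c-z^n(x_*))_+$, it follows that
$$Y_i\le2G+5X_i+4\sum_{j>i}E_j . \tag{4.8}$$

*Closing the estimates.* For $0\le s\le k+1$, let $Z_s=\max\{Y_i:N-s(k+1)\le i\le N\}$. For $s\le k$, inequalities (4.6)–(4.8) give
$$Z_s\le2G+C\eta k^{d+4}(Z_{s+1}+h)\le2G+\tfrac12(Z_{s+1}+h).$$
Since $Z_{k+1}\le1$ and $2^{-k}\le h$, we get $Z_1\le4G+2h$. Now (4.7) with $i=N$ shows that, for $C_*$ large,
$$|z^n-Sz^{n-1}|(x_*)\le\theta\,(G+h).$$
Recall that $Sz^{n-1}(x_*)\le c$. If $z^n(x_*)\le Sz^{n-1}(x_*)$, then (4.3) is immediate. Otherwise $G\le c-Sz^{n-1}(x_*)$, and (4.3) follows from the last display. ∎

## 5. Error Bounds for Inline Compression

### 5.1. Stability under arbitrary perturbations

Inequality (4.3) mixes the exact scheme with a small multiple of a local maximum. Lemma 3.2(ii) allows all these maxima to be transferred to the initial data. This use of translation invariance is familiar from sup-convolutions of viscosity solutions [17]. Here it produces barriers whose masses can be computed exactly.

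**Theorem 5.1.** *Let $S$ be strictly monotone. There is a constant $C$ such that the following holds. Let $|g|\le1$, and let $\omega$ be a concave nondecreasing function with $\|\operatorname{osc}_sg\|_1\le\omega(sh)$ for all integers $s\ge1$. If $h\le\eta\le1/(C\ell^{d+4})$, then every $\eta$-trajectory from $g$ satisfies, for $n\Delta t\le T$,*
$$\min g-C\eta\ell^{d+4}\le u^n\le\max g+C\eta\ell^{d+4}, \tag{5.1}$$
$$\|u^n-S^ng\|_1\le\omega\big(C\eta\ell^{d+6}\big)+C\eta\ell^{d+4}. \tag{5.2}$$

*Proof.* Let $\theta$ be as in Lemma 4.4 and put $B=2RW$. For $s=0,1,2,\dots$, define
$$V_s^0=M^+_{(s+2)B}\,g+5\eta W,\qquad V_s^n=(1-\theta)SV_s^{n-1}+\theta SV_{s+1}^{n-1}+\theta h . \tag{5.3}$$
By Lemma 3.2(i),
$$\min g\le V_s^n\le\max g+5\eta W+n\theta h. \tag{5.4}$$
Our assumption on $\eta$ ensures that $5\eta W+n\theta h+D\le1/4$ for $n\Delta t\le T$. In particular, (5.3) is well defined.

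*Ordering of the barriers.* We have
$$M_B^+V_s^n\le V_{s+1}^n. \tag{5.5}$$
For $n=0$ this is an equality. It is inherited from one step to the next by Lemma 3.2(ii) and the sublinearity of $M_B^+$.

In particular, $V_{s+1}^n\ge V_s^n$, and so
$$V_s^n\ge SV_s^{n-1}\ge M_R^-V_s^{n-1}. \tag{5.6}$$
For $0\le j<n$ with $n-j\le W$, these inequalities give
$$SV_1^{n-1}\ge M^-_{RW}V_1^j\ge M^-_{RW}M_B^+V_0^j\ge M_{RW}^+V_0^j . \tag{5.7}$$

*Comparison.* Suppose for now that $u^0,\dots,u^n$ take values in $[-3/2,3/2]$. We show by induction that $z^j\le V_0^j$ for $j\le n$.

Lemma 3.2(i) gives $u^j\le M^+_{jR}g+5\eta(j+1)$. For $j<W$, therefore,
$$z^j\le M_B^+g+5\eta W\le M^-_{jR}V_0^0\le V_0^j .$$
For $j\ge W$, Lemma 4.4, the induction hypothesis, and (5.7) give
$$z^j\le(1-\theta)SV_0^{j-1}+\theta SV_1^{j-1}+\theta h=V_0^j .$$

Let $n'=(n-k)_+$. If $n\ge k$, then $\|u^n-z^{n'}\|_\infty\le D$ by (4.2). If $n<k$, then $u^n\le V_0^0$ directly. Also $S^{n-n'}g\le V_0^0$, so (5.6) gives $S^ng\le V_0^{n'}$.

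The reflected scheme $v\mapsto-S(-v)$ satisfies the same hypotheses. It supplies lower barriers $U_s^n$, defined by (5.3) with $M^-$ in place of $M^+$ and with the additive constants negated. Thus
$$U_0^{n'}-D\le u^n\le V_0^{n'}+D,\qquad U_0^{n'}\le S^ng\le V_0^{n'} . \tag{5.8}$$

By (5.4) and (5.8), $\|u^n\|_\infty\le5/4$. Hence $\|u^{n+1}\|_\infty\le5/4+5\eta\le3/2$. The provisional assumption holds for $n=0$, so it holds by induction for all $n\Delta t\le T$. This proves (5.1).

*Masses.* Let $\mu_s^n$ be the mass of $V_s^n-U_s^n$. Since $S$ preserves mass,
$$\mu_s^n=(1-\theta)\mu_s^{n-1}+\theta\mu_{s+1}^{n-1}+2\theta h,\qquad\mu_s^0\le\omega\big((s+2)Bh\big)+10\eta W .$$
Let $J$ be binomial with parameters $n$ and $\theta$. Solving the recursion and applying Jensen's inequality,
$$\mu_0^n=\mathbb E\,\mu_J^0+2n\theta h\le\omega\big((n\theta+2)Bh\big)+10\eta W+2n\theta h .$$
We have $nh\le T/\lambda$, $B\le C\ell^2$, $\theta\le C\eta\ell^{d+4}$, and $h\le\eta$. Finally, (5.8) gives $\|u^n-S^ng\|_1\le\mu_0^{n'}+D$, which proves (5.2). ∎

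### 5.2. Convergence above the critical rate

For the compressed scheme (3.5), define
$$\mathcal E(h)=\max_{n\Delta t\le T}\|u^n-u(\cdot,n\Delta t)\|_1 .$$

**Theorem 5.2.** *Let $S$ be strictly monotone, let $|u_0|\le1$ and $\epsilon\le h^2$, and put $\alpha=2\cdot4^{-d}$.*

*(i) If $u_0$ is Riemann integrable and*
$$r-\alpha\log_2(1/h)-(d+6)\log_2\log_2(1/h)\to\infty,$$
*then $\mathcal E(h)\to0$.*

*(ii) If $u_0$ is regular with constant $\Lambda$, and $(2^{-r}h^{-\alpha}+h)\ell^{d+4}\le1/C$, then*
$$\max_{n\Delta t\le T}\|u^n-S^ng\|_1\le C(1+\Lambda)\big(2^{-r}h^{-\alpha}+h\big)\ell^{d+6}.$$
*In particular, $\mathcal E(h)=O(h^{1/2})$ if $r\ge(\frac12+\alpha)\ell+(d+6)\log_2\ell$.*

*Proof.* By Proposition 4.3, Theorem 5.1 applies with $\eta=C(2^{-r}h^{-\alpha}+h)$.

For (i), let $\omega$ be the least concave majorant of $t\mapsto\tau(2t)$, which is admissible by (3.2). Since $\tau$ is bounded and tends to zero at the origin, so does $\omega$. The hypothesis gives $\eta\ell^{d+6}\to0$. Combine (5.2) with (3.6).

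For (ii), take $\omega(t)=2\Lambda t$. The last assertion follows from the $O(h^{1/2})$ bound for the uncompressed scheme. ∎

### 5.3. A conditional result for systems

Systems such as the Euler equations have no comparison principle. Lemma 4.1 nevertheless gives a Lax–Wendroff theorem for them, at a larger rate.

**Proposition 5.3.** *Let (3.3) be a scheme for a system, with consistent Lipschitz fluxes, and compress each component separately. Assume that $g$ and all $u^n$ and $Su^n$ take values in a fixed compact convex set. Assume also that on this set there are a Lipschitz entropy $\Phi$, consistent Lipschitz numerical entropy fluxes $\Psi_i$, and $\gamma>0$ such that*
$$\Phi(Sv)\le\Phi(v)-\lambda\sum_i\big(\Psi_i[v]-\Psi_i[v](\cdot-\mathbf e_i)\big)-\gamma|\nabla v|^2,$$
*where $\nabla v=(v(\cdot+\mathbf e_i)-v)_i$. If $r-(\frac12+4^{-d})\ell\to\infty$, then every almost everywhere limit of (3.5) is a weak solution that satisfies the entropy inequality for $\Phi$.*

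*Proof.* Let $\chi=2^{-r}h^{-(1+\alpha)/2}$, which tends to zero. With sums over $1\le n\le T/\Delta t$, put
$$E=\sum_n\|u^n-Su^{n-1}\|_1,\qquad I=\sum_n\|\nabla u^{n-1}\|_2^2 .$$
Summing the entropy inequality over space and time gives $I\le C(1+E)$. Lemma 4.1 and Hölder's inequality give
$$E\le C\chi I^{(1-\alpha)/2}+Ch^{-1}\big(2^{-r/\alpha}+\epsilon\big)\le C\chi(1+E)+Ch .$$
Hence $E\to0$. Lemma 4.1 also gives $\|u^0-g\|_\infty\to0$.

Now test the scheme and the entropy inequality against smooth functions and sum by parts, as in [18]. Compression contributes additional terms of size $O(E+\|u^0-g\|_1)$, which vanish in the limit. ∎

## 6. Failure Below the Critical Rate

At lower rates the computation can stagnate, as is known for round-to-nearest arithmetic in the heat equation [10]. We prove this under the *small-step condition*
$$\sum_{y\ne0}\partial_yH\le\tfrac14\quad\text{on }[-2,2]^\Sigma . \tag{6.1}$$
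Every strictly monotone scheme satisfies (6.1) after $\lambda$ is reduced by a factor independent of $h$, with the same numerical fluxes. For (3.4), it suffices that $d\lambda\sigma\le1/8$.

**Theorem 6.1.** *Let $S$ be strictly monotone and satisfy (6.1).*

*(i) There is $c_0>0$ such that, if $u_0:\mathbb T^d\to[5/8,7/8]$ has Lipschitz constant $\Lambda$ and $\Lambda h+\epsilon\le c_02^{-r/\alpha}$, then $u^n=u^0$ for every $n$.*

*(ii) Suppose that $f$ is not constant on $[5/8,7/8]$, that $\epsilon\le h^2$, and that $r\le\alpha\log_2(1/h)+K_0$ for a constant $K_0$. Then there is a smooth $u_0$ with $\liminf_{h\to0}\mathcal E(h)>0$.*

*Proof.* Let $p=\lceil(mr-b-4)/2\rceil$ and $\Delta=2^{-p}$. Then $2^{-r/\alpha}\le\Delta\le1/16$. In (i), $2^{-q}\le\epsilon<\Delta$, so plane $-p$ exists.

Let $t(c)\in\Delta\mathbb Z$ be the contribution to $c$ of the planes $j\ge-p$. From (N2) we obtain two properties.

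(a) If $|c-c'|<\Delta$, then $|t(c)-t(c')|<2\Delta$, and hence $|t(c)-t(c')|\le\Delta$.

(b) If $t_0\in\Delta\mathbb Z$ and $|c-t_0|<\Delta/3$, then $|t(c)-t_0|<\Delta$, and hence $t(c)=t_0$.

Call a block *flat* if its entries lie in $[1/2,1)$ and $|c_i|<\Delta/3$ for all $i\ge2$. A flat block has $e=0$. By (N1), the leading one of $c_1$ lies in plane $0$, and the other coefficients have no ones in the planes $j\ge-p$.

The coder therefore spends one bit on plane $1$, three bits on plane $0$, and two bits on each later plane. The budget ends in plane $-p$, after the digit of $c_1$ has been written. Thus the stream is determined by $t(c_1)$, and it decodes to a block within $\epsilon$ of the constant $t(c_1)$.

For $c_0$ small, every block of $g+\zeta^0$ is flat. Moreover, the first coefficients of the blocks containing $x$ and $x+y$, with $y\in\Sigma$, differ by at most $C(\Lambda h+\epsilon)<\Delta$. Let $t_x$ be the truncated first coefficient of the block containing $x$. Then $t_x\in[9/16,15/16]$ and, by (a),
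$$|u^0(x)-t_x|\le\epsilon,\qquad|u^0(x+y)-u^0(x)|\le\Delta+2\epsilon .$$
The mean value theorem and (6.1) give
$$|Su^0(x)+\zeta^1(x)-t_x|\le\tfrac14(\Delta+2\epsilon)+2\epsilon .$$

The entries of each new block therefore lie in $[1/2,1)$. Since $\|L_d\|_\infty=1$, its computed coefficients are within $\Delta/4+4\epsilon<\Delta/3$ of $(t_x,0,\dots,0)$. So the block is flat, and by (b) it has the same stream as before. Hence $u^1=u^0$. The argument applies unchanged at every later step, which proves (i).

For (ii), choose $\bar u\in(5/8,7/8)$ and $i$ with $f_i'(\bar u)\ne0$, and let $u_0(\xi)=\bar u+a\sin(2\pi\xi_i)$. Since $2^{-r/\alpha}\ge2^{-K_0/\alpha}h$, part (i) applies for a small fixed $a>0$ and all small $h$. The numerical solution is then independent of time.

On the other hand, $\operatorname{div}f(u_0)\not\equiv0$, so $u(\cdot,t)\ne u_0$ for some $t\le T$. As $u$ is continuous in time with values in $L^1$, the triangle inequality gives $\liminf\mathcal E(h)\ge\frac12\|u(\cdot,t)-u_0\|_1>0$. ∎

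**Remark 6.2.** The same proof applies when each value is rounded separately to the nearest floating-point number with a $\beta$-bit mantissa. In that case $\Delta=2^{-\beta}$, and an update smaller than $\Delta/2$ is lost. Under (6.1), such storage fails when $\beta\le\ell+O(1)$. To leading order, ZFP therefore reduces the storage needed for convergence by the factor $4^d/2$.

## 7. Conclusion

For strictly monotone schemes for periodic scalar conservation laws, inline fixed-rate ZFP converges with $2\cdot4^{-d}\log_2(1/h)+O(\log\log(1/h))$ bits per value. For small Courant numbers, the leading term cannot be lowered. The lower bound uses smooth data, while the upper bound covers all Riemann integrable data. Shocks therefore do not raise the leading-order cost of convergence. Theorem 5.1 does not refer to ZFP and applies to any compressor that satisfies (4.1).

These results are asymptotic. We have not optimized the $\log\log(1/h)$ term, which exceeds the leading term at practical resolutions, and we do not know whether it is necessary. Strict monotonicity excludes high-order spatial discretizations and Godunov's scheme at sonic points. The lower bound is proved only under (6.1). For systems, Proposition 5.3 assumes bounded states and identifies limits without proving that they exist, so the critical rate there remains open.
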